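\documentclass[11pt]{amsart}
\usepackage{enumerate}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Su}{\mathbb{S}}
\newcommand{\mt}[1]{\boldsymbol{#1}}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Restriction}
\newtheorem{definition}{Definition}

\begin{document}
\title[Identification of the link in random coefficients models]{Identification of the link in single-index random coefficients models when regressors have limited variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

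\begin{abstract}
This paper considers the model $Y=f(\alpha+\mt{\beta}^{\top}\mt{X})$, where the increasing link $f$ and the joint law of the random coefficients are unknown and a single cross section is observed. We show that both are identified, up to location and scale, when the regressors vary in an arbitrarily small ball, the outcomes fill an interval, the slopes are bounded, and one slope is bounded away from zero. The link only has to be continuous and the intercept is unrestricted. The key fact is that the map between two observationally equivalent indices is automatically quasi-analytic. We also give results with discrete regressors and slopes which can vanish. In particular, with bounded coefficients and one bounded regressor taking infinitely many values, a Denjoy--Carleman class of links yields identification if and only if it is quasi-analytic.
\end{abstract}

\maketitle

\section{Introduction}
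The linear random coefficients model lets the effects of the regressors differ across individuals, but it takes as known the scale on which the outcome is linear. On a known scale, the law of the coefficients can be identified from regressors with a small, even discrete, support if the slopes have light tails (see \cite{BM,GG,Masten}, as well as \cite{GGest} for estimation and \cite{BP,HH} for moments). In practice the researcher has to choose between levels, logarithms, and other transformations. Heterogeneous slopes and a curved link both make the dispersion of the outcome move with the regressors, so it is unclear that data can tell them apart. Gaillac and Gautier \cite{GG} allow for an increasing link in a panel with two periods, and eliminate it by comparing the two periods. We ask whether a single cross section, in which the regressors have limited variation, identifies the link together with the law of the coefficients.

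The link is known to be identified in models with a scalar unobservable, which can be additive \cite{CKK,Horowitz,Ridder} or heteroscedastic \cite{Kloodt}. These arguments exploit differential equations satisfied by the conditional distribution function. With random slopes the unknown law has as many arguments as that function, and the same approach is not available. The closest work we know is \cite{ZJM}. It has an unknown link and random coefficients, which can be correlated with the regressors. Under conditional median restrictions, it identifies the mean of the slopes up to scale and the derivative of the median structural function.

The main contribution of this paper is a positive answer for exogenous regressors, without median, symmetry, or parametric restrictions. It holds under each of three restrictions, which trade the regularity of the link against conditions on the coefficients and on the support. The first requires no smoothness of the link, no density for the coefficients, and no moment of the intercept. One consequence is that, under these restrictions, $Y$ and $\log Y$ cannot both follow a linear random coefficients model. Explicit counterexamples show that the answer is negative in general, even for infinitely differentiable links and bounded coefficients.

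Section \ref{sec:pre} sets up the notation and the strategy. Section \ref{sec:main} contains the main results and the counterexamples. Section \ref{sec:panel} applies them to the panel data model of \cite{GG}. The tools and the proofs are gathered in the appendix.

\section{Preliminaries}\label{sec:pre}
Vectors are in bold and $(\mt{e}_j)_{j=1}^p$ is the canonical basis of $\R^p$. The law and the support of a random vector $\mt{X}$ are $\PP_{\mt{X}}$ and $\Su_{\mt{X}}$, and $\eqd$ is equality in law. A \emph{link} is a continuous and strictly increasing function from $\R$ to $\R$, not necessarily onto. The model is
\begin{equation}\label{model}
Y=f(\alpha+\mt{\beta}^{\top}\mt{X}),\qquad \mt{\Gamma}=(\alpha,\mt{\beta}^{\top})^{\top}\indep\mt{X},
\end{equation}
where $f$ is a link and $\mt{X}\in\R^p$. We call $(f,\PP_{\mt{\Gamma}})$ a \emph{structure} and $Z_{\mt{x}}=\alpha+\mt{\beta}^{\top}\mt{x}$ the index. Objects attached to a second structure carry a tilde. The law of $f(Z_{\mt{x}})$ is weakly continuous in $\mt{x}$, so two structures are observationally equivalent if and only if
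\begin{equation}\label{equiv}
\forall\mt{x}\in\Su_{\mt{X}},\quad f(Z_{\mt{x}})\eqd\tilde f(\tilde Z_{\mt{x}}).
\end{equation}
An increasing affine map of the index can always be absorbed in the link, which leads to the following definition.

\begin{definition}\label{def}
The structure is identified under a restriction $\mathcal{R}$ if, for any two structures which satisfy $\mathcal{R}$ and \eqref{equiv}, there exist $\lambda_0\in\R$ and $\lambda_1>0$ such that
$$(\tilde\alpha,\tilde{\mt{\beta}})\eqd(\lambda_0+\lambda_1\alpha,\lambda_1\mt{\beta})\quad\text{and}\quad \tilde f(\lambda_0+\lambda_1y)=f(y)\ \text{ for all } y\in\bigcup_{\mt{x}\in\Su_{\mt{X}}}\Su_{Z_{\mt{x}}}.$$
\end{definition}
The second property follows from the first by comparing the quantile functions of the two sides of \eqref{equiv}.

A sequence $M=(M_k)_{k\ge0}$ is \emph{regular} if $M_0=1$, it is nondecreasing and log-convex, and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. For $U\subseteq\R^d$ open, the Denjoy--Carleman class $C^M(U)$ consists of the real functions $g\in C^{\infty}(U)$ with the following property: on each compact set there is a constant $A$ such that, for all $k$, the partial derivatives of order $k$ are bounded by $A^{k+1}k!M_k$. We say that $M$ is \emph{quasi-analytic} if
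$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty.$$
The constant sequence gives the real analytic functions. Denjoy's sequence $L_k=(\log(k+e))^k$ is also regular and quasi-analytic, because $k\mapsto k\log\log(k+e)$ is convex and $L_{k+1}/L_k\le e\log(k+1+e)$.

The proofs study the map $\psi=\tilde f^{-1}\circ f$, defined on the open interval $J_0=f^{-1}(\tilde f(\R))$. By \eqref{equiv},
\begin{equation}\label{psi}
\forall\mt{x}\in\Su_{\mt{X}},\ \forall y\in J_0,\quad \PP(Z_{\mt{x}}\le y)=\PP\big(\tilde Z_{\mt{x}}\le\psi(y)\big).
\end{equation}
With a known link, one extrapolates $\mt{x}\mapsto\E[e^{itZ_{\mt{x}}}]$ from a set of uniqueness, as in \cite{GG}. Here one would need to extrapolate $\E[e^{it\psi(Z_{\mt{x}})}]$, while $\psi$ is a priori only continuous. We proceed in three steps. We show that \eqref{psi} forces $\psi$ to be quasi-analytic. We then extend \eqref{psi} to a whole line of values of $\mt{x}$. Finally, we deduce that $\psi$ is affine.

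\section{The single-index random coefficients model}\label{sec:main}
The restrictions $\mathcal{R}_1$, $\mathcal{R}_2$, and $\mathcal{R}_3$ are stated in the next three subsections. The bounds and constants which appear in them are unknown and can differ across structures. Our main result is as follows.

\begin{theorem}\label{main}
The structure $(f,\PP_{\mt{\Gamma}})$ in \eqref{model} is identified under each of $\mathcal{R}_1$, $\mathcal{R}_2$, and $\mathcal{R}_3$.
\end{theorem}

\subsection{Without restrictions on the link and the intercept}
\begin{assumption}
\begin{enumerate}[$\mathcal{R}_{1}$ \textup{(}i\textup{)}]
\item The interior of $\Su_{\mt{X}}$ contains an open segment $S$, parallel to $\mt{e}_1$, such that $\bigcup_{\mt{x}\in S}\Su_{Y|\mt{X}=\mt{x}}$ is an interval;
\item $\mt{\beta}$ is bounded and, for some $c>0$, $|\mt{\beta}_1|\ge c$ a.s.
\end{enumerate}
\end{assumption}
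Condition (i) only involves observables, and $S$ can be arbitrarily short. Condition (ii) says that one regressor, such as a price, matters for everyone. The sign of its effect can differ across individuals. The law of $\mt{\Gamma}$ can be discrete or singular, and $\alpha$ can have arbitrarily heavy tails and depend on $\mt{\beta}$ in any way.

Identification under $\mathcal{R}_1$ comes from a rigidity property of random lines.

\begin{theorem}\label{rigid}
Let $p=1$ and $I$ be a nonempty bounded open interval. Assume that $0<c\le|\beta|,|\tilde\beta|\le B<\infty$ a.s. and that $f(Z_x)\eqd\tilde f(\tilde Z_x)$ for all $x\in I$. Then $O=\bigcup_{x\in I}\Su_{Z_x}$ is an open subset of $J_0$, and $\psi$ is affine on each connected component of $O$.
\end{theorem}
The affine maps can differ across components. Indeed, no individual moves from one component to another, so if there are two components the upper one can be shifted upward at the cost of changing the link. This is why $\mathcal{R}_1$ (i) asks for an interval.

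\subsection{Discrete regressors and slopes which can vanish}
Let $M$ be a given regular and quasi-analytic sequence.
\begin{assumption}
\begin{enumerate}[$\mathcal{R}_{2}$ \textup{(}i\textup{)}]
\item $\prod_{k=1}^pV_k\subseteq\Su_{\mt{X}}$, where each $V_k\subset\R$ is bounded and infinite;
\item $\mt{\Gamma}$ is bounded and $\PP(\mt{\beta}\ne\mt{0})>0$;
\item $f\in C^M(\R)$ and $f'>0$.
\end{enumerate}
\end{assumption}
The support of $\mt{X}$ can now be countable. Every compactly supported law of $\mt{\Gamma}$ is allowed, except those under which the regressors have no effect. Condition (iii) covers all analytic links with a positive derivative, such as the identity, the exponential, the hyperbolic sine, and the logistic function.

\subsection{Unbounded slopes}
\begin{assumption}
\begin{enumerate}[$\mathcal{R}_{3}$ \textup{(}i\textup{)}]
\item $\mathcal{R}_2$ \textup{(i)} holds;
\item $\alpha=\alpha_0+\sigma N$, where $\sigma>0$ and $N$ is standard normal and independent of $(\alpha_0,\mt{\beta})$;
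\item $\E[\exp(r|\mt{\beta}|_2^2)]<\infty$ for some $r>0$;
\item $\PP(\mt{\beta}_1\ne0)>0$ and $\PP(0<|\mt{\beta}_1|\le\epsilon)=O(\epsilon)$ as $\epsilon\to0$.
\end{enumerate}
\end{assumption}
The link and $\alpha_0$ are unrestricted. Condition (iv) holds if $\mt{\beta}_1$ has a bounded density, and it allows an atom at zero. All nondegenerate normal laws of $\mt{\Gamma}$, and their finite mixtures, satisfy (ii)--(iv).

\subsection{Conditions which cannot be removed}
\begin{proposition}\label{counter}
Let $p=1$. In each of the following cases, the two structures are observationally equivalent but are not related as in Definition \ref{def}.
\begin{enumerate}[\textup{(}a\textup{)}]
\item Let $\Su_X\subseteq[-1,1]$ and $g\in C^{\infty}(\R)$ be a density with support in $(-1,1)$. In the first structure, $f(y)=y$, $\beta=1$, and $\alpha$ is uniform on $[-4,4]$. In the second, $\tilde f(z)=z-1+2\int_{-\infty}^zg$. With probability $3/4$, $\tilde\beta=1$ and $\tilde\alpha$ is uniform on $[-3,3]$. Otherwise, $\tilde\beta=0$ and $\tilde\alpha$ has density $g$.
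\item Let $\Su_X\subseteq[-1,1]$ and $\xi,N$ be independent standard Cauchy and standard normal variables. The two structures correspond to $\sigma=1$ and $\sigma=2$ in
$$\alpha=\tfrac12(\xi-\xi^{-1})+\sigma N,\qquad\beta=\tfrac12(\xi+\xi^{-1}),\qquad f(y)=\PP(\xi+\sigma N\le y).$$
\item Let $\Su_X\subseteq\mathbb{Z}$, $f(y)=y+\sin(2\pi y)/10$, $\tilde f(z)=z$, $\beta=\tilde\beta=1$, $\alpha$ be uniform on $[0,1]$, and $\tilde\alpha=f(\alpha)$.
\end{enumerate}
\end{proposition}

In (a), a population where everyone has the same slope cannot be distinguished from one where a quarter of the individuals do not respond. Thus we can remove neither the lower bound in $\mathcal{R}_1$ (ii), nor quasi-analyticity in $\mathcal{R}_2$, nor $\mathcal{R}_3$ (ii). In (b), $|\beta|\ge1$ and the links are analytic, yet $Y$ is independent of $X$. Thus the conditions on the tails cannot be removed from any of the three restrictions. By (c), an infinite support is not enough in $\mathcal{R}_2$, although it is when the link is known (Theorem 1 in \cite{GG}). We do not know whether the lower bound in $\mathcal{R}_1$ (ii) can be weakened to $\PP(\mt{\beta}_1=0)=0$.

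For a bounded regressor we obtain a characterization.
\begin{corollary}\label{iff}
Let $p=1$, $\Su_X$ be bounded, and $M$ be any regular sequence. The structure is identified under $\mathcal{R}_2$ \textup{(ii)} and \textup{(iii)} if and only if $\Su_X$ is infinite and $M$ is quasi-analytic.
\end{corollary}

\section{The single-index panel data model with two periods}\label{sec:panel}
Consider the model
\begin{equation}\label{panel}
Y_t=f(\alpha+\mt{\beta}^{\top}\mt{X}_t)+\eta_t,\quad t=1,2,
\end{equation}
where $\mt{\Gamma}$, $\eta_1$, $\eta_2$, and $(\mt{X}_1,\mt{X}_2)$ are mutually independent. Fix $j\in\{1,2,3\}$.
\begin{assumption}
\begin{enumerate}[$\mathcal{R}_{P}$ \textup{(}i\textup{)}]
\item $\Su_{\mt{X}_1,\mt{X}_2}$ contains a point of the form $(\mt{x},\mt{x})$;
\item $\eta_1$ has mean zero and moments of all orders, which determine its law;
\item $\mathcal{R}_j$ holds with $(Y_1-\eta_1,\mt{X}_1)$ in place of $(Y,\mt{X})$.
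\end{enumerate}
\end{assumption}

\begin{corollary}\label{corpanel}
Under $\mathcal{R}_P$, the laws of $\eta_1$ and $\eta_2$ and the structure $(f,\PP_{\mt{\Gamma}})$ in \eqref{panel} are identified.
\end{corollary}

Conditions (i) and (ii) are taken from Theorem 5 in \cite{GG}, where $\alpha=0$ and $|\mt{\beta}|_2=1$. That theorem passes through a binary choice model. It therefore needs $\mt{\beta}$ to have a density on the sphere which does not charge antipodal points and has a very smooth odd part. With $j=2$, Corollary \ref{corpanel} allows every law on the sphere, allows a bounded random intercept, and also recovers $f$. The second period only serves to remove the errors. The price is the regularity of $f$, so the two results are not nested.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
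\setcounter{equation}{0}
\setcounter{subsection}{0}

\section*{\bf APPENDIX}

\subsection{Complements}
\subsubsection{Denjoy--Carleman classes}
We use the following classical facts, for a regular $M$.
\begin{enumerate}[\textup{(F}1\textup{)}]
\item $C^M$ contains the analytic functions and is stable under sums, products, composition, and differentiation. The inverse and implicit function theorems hold within $C^M$ (see \cite{Komatsu} and Section 4 in \cite{BiMi}).
\item If $M$ is quasi-analytic, a $C^M$ function on an open interval whose Taylor series at one point is zero vanishes identically. If not, $C^M(\R)$ contains a density with support in $(-1,1)$. This is the Denjoy--Carleman theorem (see Section 1.3 in \cite{Hormander}).
\item If $M$ is quasi-analytic and each $V_k$ has an accumulation point in the open interval $I_k$, a function in $C^M(\prod_kI_k)$ which is zero on $\prod_k(V_k\cap I_k)$ vanishes identically. This follows from Rolle's theorem and (F2), one variable at a time.
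\end{enumerate}
Integrating against a finite measure preserves $C^M$ bounds which are uniform in the variable of integration.

In Lemmas \ref{l:reg}--\ref{l:conf}, $p=1$, $J=(a,b)$ is an open interval, possibly unbounded, and $\psi:J\to\R$ is continuous and strictly increasing. For $x\in\R$, $(\mathrm{E}_x)$ denotes the property
$$\forall y\in J,\quad \PP(Z_x\le y)=\PP\big(\tilde Z_x\le\psi(y)\big).$$
When $Z_x\in J$ a.s., it means that $\psi(Z_x)\eqd\tilde Z_x$. We write $a_0=\inf\Su_{\alpha}$ and $b_0=\sup\Su_{\alpha}$.

\subsubsection{Automatic quasi-analyticity}
Averaging $(\mathrm{E}_x)$ against a cutoff function makes $\psi$ as smooth as the cutoff. No cutoff is quasi-analytic, but we can use a different one for each order of differentiation. The class which results is the one Rudin \cite{Rudin} obtained as the intersection of the inverse-closed classes that are not quasi-analytic. The cutoffs are the standard ones of Section 1.3 in \cite{Hormander}.

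\begin{lemma}\label{l:reg}
Assume $(\mathrm{E}_x)$ for $|x|<1$, $J=\bigcup_{|x|<1}\Su_{Z_x}$, and $0<c\le|\beta|,|\tilde\beta|\le B$ a.s. Then $\psi\in C^L(J)$ and $\psi'>0$.
\end{lemma}
\begin{proof}
Let $y_0\in J$. Take $x_0\in(-1,1)$ with $y_0\in\Su_{Z_{x_0}}$, so that $\psi(y_0)\in\Su_{\tilde Z_{x_0}}$, and take $\delta>0$ with $|x_0|+3\delta<1$.

Fix $n\ge1$. Let $\ell=\sum_{k=1}^{n+1}1/k\le2\log(n+e)$ and $d_k=\delta/(k\ell)$, so that $\sum_{k=1}^{n+1}d_k=\delta$. Let $\chi$ be the convolution of the indicator of $[x_0-2\delta,x_0+2\delta]$ with the uniform densities on $[-d_k,d_k]$, $k=1,\dots,n+1$. Then $\chi$ is $n$ times continuously differentiable, has values in $[0,1]$ and support in $(-1,1)$, and equals 1 on $[x_0-\delta,x_0+\delta]$. The derivative of the $k$th density is a measure of total variation $1/d_k$, hence
$$\|\chi^{(k)}\|_{\infty}\le k!(\ell/\delta)^k,\quad 0\le k\le n.$$
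Define $H(y)=\int\chi(x)\PP(Z_x\le y)dx$, and $\tilde H$ likewise. Then $H=\tilde H\circ\psi$ on $J$. A change of variables gives
$$H'(y)=\E\left[\frac1{|\beta|}\chi\left(\frac{y-\alpha}{\beta}\right)\right].$$
So, with $R=\ell/(c\delta)$,
\begin{equation}\label{Hk}
\|H^{(k)}\|_{\infty},\ \|\tilde H^{(k)}\|_{\infty}\le c^{-1}k!R^{k-1},\quad 1\le k\le n.
\end{equation}
If $y$ and $Z_{x_0}$ are both within $c\delta/2$ of $y_0$, then $|(y-\alpha)/\beta-x_0|\le\delta$. For such $y$ we get
$$H'(y)\ge B^{-1}\PP(|Z_{x_0}-y_0|<c\delta/2)>0.$$
The same argument applies to $\tilde H$ near $\psi(y_0)$. Hence there are a neighborhood $U$ of $y_0$ and $\kappa>0$, both independent of $n$, such that $H'\ge\kappa$ on $U$ and $\tilde H'\ge\kappa$ on $\psi(U)$. Therefore $\psi=\tilde H^{-1}\circ H$ is $n$ times continuously differentiable on $U$, and $\psi'>0$ there.

Fix $y\in U$ and consider the polynomials
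$$P(u)=\sum_{k=1}^n\frac{H^{(k)}(y)}{k!R^{k-1}}u^k,\qquad \tilde P(v)=\sum_{k=1}^n\frac{\tilde H^{(k)}(\psi(y))}{k!R^{k-1}}v^k.$$
By \eqref{Hk}, their coefficients are bounded by $1/c$, and $\tilde P'(0)\ge\kappa$. Let $r_0=\min(1/2,c\kappa/4)$ and $r=\min(1/2,c\kappa r_0/5)$. For complex $u,v$ with $|u|\le r$ and $|v|=r_0$,
$$|\tilde P(v)-\tilde P'(0)v|+|P(u)|\le\frac{2r_0^2}{c}+\frac{2r}{c}<\kappa r_0\le|\tilde P'(0)v|.$$
By Rouch\'e's theorem, $\tilde P(v)=P(u)$ has exactly one solution $v(u)$ with $|v(u)|<r_0$, and it is simple, hence holomorphic in $u$. By Cauchy's estimate, the $n$th Taylor coefficient of $v$ at 0 is bounded by $r^{-n}$.

The real function $v_1(u)=R(\psi(y+u/R)-\psi(y))$ satisfies $\tilde P(v_1(u))=P(u)+o(u^n)$. So $v_1$ and $v$ have the same Taylor coefficients up to order $n$, which gives
$$|\psi^{(n)}(y)|\le n!R^{n-1}r^{-n}.$$
Since $r$ and $U$ do not depend on $n$ and $R\le2\log(n+e)/(c\delta)$, we obtain $\psi\in C^L(U)$.
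\end{proof}

\subsubsection{Continuation outside the support of the regressor}
It helps to view $x$ as time and each individual as a particle with constant velocity. In the coordinate $y$, the particles of the second structure have speed $|\tilde\beta|/\psi'(y)$, for which we have no uniform bound. A discrepancy between the two structures could then arrive from infinity in finite time. The next lemma excludes this.

\begin{lemma}\label{l:room}
Under the assumptions of Lemma \ref{l:reg}, $\min(1,\psi')$ is not integrable at $+\infty$ if $b_0=+\infty$, and not integrable at $-\infty$ if $a_0=-\infty$.
\end{lemma}
\begin{proof}
The two cases are symmetric, so let $b_0=+\infty$. Define $W(r,y)=\int_{-r}^r\PP(Z_x>y)dx$, and $\tilde W$ likewise. Let $d\ge0$. For each realization, $x\mapsto x+d/\beta$ maps $\{|x|<r:Z_x>y\}$ into $\{|x|<r+d/c:Z_x>y+d\}$. Hence
\begin{equation}\label{W}
W(r,y)\le W(r+d/c,y+d),\qquad \tilde W(r,z)\le\tilde W(r+d/c,z+d).
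\end{equation}
Moreover, $W(r,y)=\tilde W(r,\psi(y))$ for $r\le1$ and $y\in J$.

Suppose that $\int_{y_0}^{\infty}\min(1,\psi')<c/2$ for some $y_0\in J$, and let $y>y_0$. For a partition $y_0<\dots<y_m=y$, set
$$\Delta_k=\min\big(y_k-y_{k-1},\psi(y_k)-\psi(y_{k-1})\big).$$
By the mean value theorem, $\sum_k\Delta_k$ is a Riemann sum of $\min(1,\psi')$, so it is less than $c/2$ for a fine partition. Let $r_k=1/2+\sum_{l\le k}\Delta_l/c\le1$. Using \eqref{W} for the structure which attains the minimum in $\Delta_k$, we get $W(r_{k-1},y_{k-1})\le W(r_k,y_k)$. Thus
$$W(1/2,y_0)\le W(1,y).$$
The left-hand side is positive, because $\alpha$ is unbounded above and $\beta$ is bounded. The right-hand side tends to 0 as $y\to\infty$, a contradiction.
\end{proof}

The next proof deforms a curve while keeping it transversal to the particles. This idea comes from Holmgren's uniqueness theorem, which was used for analytic Radon transforms in \cite{BQ} and has a quasi-analytic version \cite{Boman}. We give a direct argument.

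\begin{lemma}\label{l:cont}
Assume $(\mathrm{E}_x)$ for $x$ near 0, $\alpha\in J$ a.s., and $|\beta|,|\tilde\beta|\le B$ a.s. Let $\psi\in C^M(J)$, with $M$ regular and quasi-analytic, and $\psi'>0$. Assume also that $a_0>a$ or $\min(1,\psi')$ is not integrable at $a$, and that $b_0<b$ or $\min(1,\psi')$ is not integrable at $b$. Then $(\mathrm{E}_x)$ holds for all $x\in\R$.
\end{lemma}
\begin{proof}
Changing the signs of both slopes if needed, it is enough to prove the equality in $(\mathrm{E}_{x^*})$ at $y^*$, for given $x^*>0$ and $y^*\in J$. Let $\omega=\min(1,\psi')/(2B)$.

\emph{Step 1: a curve.} There exist $a_1<y^*<b_1$ in $J$ and a polynomial $q$ which is zero at $a_1$ and $b_1$, is positive in between, and satisfies $q(y^*)>x^*$ and
\begin{equation}\label{q}
q'<\omega\ \text{ on }[a_1,b_1]\cap[a_0,\infty),\qquad q'>-\omega\ \text{ on }[a_1,b_1]\cap(-\infty,b_0].
\end{equation}
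To see this, we first choose $a_1$ and a continuous $g$ on $[a_1,y^*]$, positive except for $g(y^*)=0$, with integral $x^*+1$ and with $g(y)<\omega(y)$ whenever $y\ge a_0$. If $a_0>a$, take $a_1<\min(a_0,y^*)$ and put most of the mass of $g$ to the left of $\min(a_0,y^*)$. Otherwise, take $a_1$ such that $\int_{a_1}^{y^*}\omega>x^*+1$. In the same way, extend $g$ continuously to $[y^*,b_1]$, negative on $(y^*,b_1]$, with integral $-(x^*+1)$ and with $g(y)>-\omega(y)$ whenever $y\le b_0$. Let $q'$ be a polynomial with zero integral which is uniformly close to $g$ on $[a_1,b_1]$, and let $q(a_1)=0$. The strict inequalities persist, and so does positivity because $g(a_1)>0>g(b_1)$.

\emph{Step 2: crossing points.} For $\theta\in\{\mathrm{id},\psi\}$, $\tau\in[0,1]$, $s\in J\cap[a_0,b_0]$, $|t|\le B$, and $y\in[a_1,b_1]$, let
$$\Phi_{\theta}(y)=\theta(y)-\theta(s)-\tau tq(y).$$
Note that $B\omega\le\theta'/2$ for both choices of $\theta$. If $s<a_1$, the first inequality in \eqref{q} holds on all of $[a_1,b_1]$. Then $Bq(y)\le\theta(y)-\theta(a_1)$, and $\Phi_{\theta}>0$. Similarly, $\Phi_{\theta}<0$ if $s>b_1$.

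Now let $s\in[a_1,b_1]$. If $t\ge0$, then $\Phi_{\theta}<0$ on $[a_1,s)$, $\Phi_{\theta}(s)\le0\le\Phi_{\theta}(b_1)$, and $\Phi_{\theta}'\ge\theta'/2$ on $[s,b_1]$ by \eqref{q}. If $t\le0$, then $\Phi_{\theta}>0$ on $(s,b_1]$, $\Phi_{\theta}(a_1)\le0\le\Phi_{\theta}(s)$, and $\Phi_{\theta}'\ge\theta'/2$ on $[a_1,s]$. In both cases $\Phi_{\theta}$ has a unique zero $\zeta_{\theta}(\tau,s,t)$ in $[a_1,b_1]$. This zero is simple, and $\Phi_{\theta}(y)\ge0$ if and only if $\zeta_{\theta}\le y$.

By uniqueness, $\zeta_{\theta}$ is continuous on the compact set of such $(\tau,s,t)$. By (F1), it is locally the restriction of a $C^M$ function. Hence, for each $k\in\N$, the derivatives of $\tau\mapsto\zeta_{\theta}(\tau,s,t)^k$ satisfy $C^M$ bounds which are uniform in $(\tau,s,t)$.

\emph{Step 3: continuation in $\tau$.} Take $(s,t)=(\alpha,\beta)$ when $\theta=\mathrm{id}$, and $(s,t)=(\psi^{-1}(\tilde\alpha),\tilde\beta)$ when $\theta=\psi$. By $(\mathrm{E}_0)$, $s$ has the law of $\alpha$ in both cases. Define the measures $\mu_{\theta,\tau}=\PP(s\in[a_1,b_1],\ \zeta_{\theta}(\tau,s,t)\in\cdot\,)$ on $[a_1,b_1]$. By Step 2, for $y\in[a_1,b_1]$,
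\begin{equation}\label{cross}
\begin{split}
\PP(Z_{\tau q(y)}\le y)&=\PP(\alpha<a_1)+\mu_{\mathrm{id},\tau}([a_1,y]),\\
\PP\big(\tilde Z_{\tau q(y)}\le\psi(y)\big)&=\PP(\alpha<a_1)+\mu_{\psi,\tau}([a_1,y]).
\end{split}
\end{equation}
For small $\tau$, the left-hand sides are equal for all $y$, so $\mu_{\mathrm{id},\tau}=\mu_{\psi,\tau}$. By Step 2, each moment of $\mu_{\theta,\tau}$ is a $C^M$ function of $\tau\in(0,1)$. By (F2), the two measures have the same moments for all $\tau\in(0,1)$, hence are equal. We conclude by taking $y=y^*$ and $\tau=x^*/q(y^*)$ in \eqref{cross}.
\end{proof}

\subsubsection{Rigidity when the regressor ranges over the line}
Assume $(\mathrm{E}_x)$ for all $x\in\R$, and let $A=(y_1,y_2]$ with $y_1<y_2$ in $J$. As $x\to\infty$, $\PP(Z_x\in A)\to\PP(\alpha\in A,\beta=0)$, and similarly for the second structure. Subtracting these equal limits gives
\begin{equation}\label{movers}
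\forall x\in\R,\quad\PP(Z_x\in A,\ \beta\ne0)=\PP\big(\tilde Z_x\in\psi(A),\ \tilde\beta\ne0\big).
\end{equation}

\begin{lemma}\label{l:inf}
Assume $(\mathrm{E}_x)$ for all $x\in\R$, and that $\beta$ and $\tilde\beta$ satisfy $\mathcal{R}_3$ \textup{(iv)}. Then $\psi$ is affine.
\end{lemma}
\begin{proof}
Take $K$ such that $\PP(0<|\beta|\le\epsilon)\le K\epsilon$ for all $\epsilon>0$. For $T>0$ and $A$ as above, of length $|A|$, let
$$m_T(A)=\int_{\R}e^{-|x|/T}\PP(Z_x\in A,\beta\ne0)dx=\E\left[\frac{1}{|\beta|}\int_Ae^{-|y-\alpha|/(T|\beta|)}dy;\ \beta\ne0\right].$$
We claim that $m_T(A)/m_T(A')\to|A|/|A'|$ as $T\to\infty$, for any two such intervals. By monotone convergence, $m_T(A)\to|A|\,\E[|\beta|^{-1};\beta\ne0]$. This proves the claim when the expectation is finite.

Otherwise $m_T(A)$ and $m_T(A')$ tend to infinity. Let $d$ be the diameter of $A\cup A'$ and $R>0$. The event $0<|\beta|\le R/T$ contributes at most $2T\cdot KR/T=2KR$ to each of them. On the event $|\beta|>R/T$, the integrand in $y$ varies by a factor of at most $e^{d/R}$ on $A\cup A'$. So all limit points of the ratio are within a factor $e^{d/R}$ of $|A|/|A'|$. The claim follows by letting $R\to\infty$.

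The claim also holds for the second structure. By \eqref{movers}, $|\psi(A)|/|\psi(A')|=|A|/|A'|$ for all $A,A'$, so $\psi$ is affine.
\end{proof}

This argument can fail when too many slopes are close to zero. We then use conformal maps.

\begin{lemma}\label{l:conf}
Assume $(\mathrm{E}_x)$ for all $x\in\R$, $a<a_0\le b_0<b$, and $\PP(\beta\ne0)>0$. Let $\psi\in C^M(J)$, with $M$ regular and quasi-analytic, and $\psi'>0$. Then $\psi$ is affine.
\end{lemma}
\begin{proof}
\emph{Step 1: an identity for logarithmic potentials.} Let $\nu$ be the law of $\alpha$ given $\beta\ne0$. By \eqref{movers} at $x=0$, $\PP(\tilde\beta\ne0)=\PP(\beta\ne0)$, and the law of $\tilde\alpha$ given $\tilde\beta\ne0$ is the image of $\nu$ by $\psi$. For $x>0$ and $y\in(b_0,b)$, we have
$$\PP(|\beta|x>y-\alpha)=\PP(Z_x>y)+\PP(Z_{-x}>y)=\PP\big(|\tilde\beta|x>\psi(y)-\tilde\alpha\big).$$
Take the difference of these equalities at $y_1<y_2$ and integrate against $dx/x$ on $(0,\infty)$. Tonelli's theorem gives
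$$\int\log\frac{y_2-s}{y_1-s}d\nu(s)=\int\log\frac{\psi(y_2)-\psi(s)}{\psi(y_1)-\psi(s)}d\nu(s).$$
The difference quotient $D(y,s)=\int_0^1\psi'(s+u(y-s))du$ of $\psi$ is positive and belongs to $C^M(J^2)$. So $y\mapsto\int\log D(y,s)d\nu(s)$ belongs to $C^M(J)$. It is constant on $(b_0,b)$ by the last display, hence on $J$ by (F2). After multiplying $\psi$ by a positive constant,
\begin{equation}\label{pot}
\forall y\in J,\quad\int\log D(y,s)d\nu(s)=0.
\end{equation}

\emph{Step 2: two univalent functions.} Let $\Omega=\C\setminus[a_0,b_0]$, $\tilde\Omega=\C\setminus[\psi(a_0),\psi(b_0)]$, and
$$\Lambda(w)=\exp\int\log(w-s)d\nu(s),\qquad\tilde\Lambda(w)=\exp\int\log(w-\psi(s))d\nu(s),$$
with the principal logarithm. Because $\nu$ has mass one, $\Lambda$ is holomorphic on $\Omega$. It is bounded on bounded sets, and $\Lambda(w)/w\to1$ at infinity.

On the upper half-plane $\mathbb{H}$, the exponent has imaginary part in $(0,\pi)$, so $\Lambda(\mathbb{H})\subseteq\mathbb{H}$. The derivative of the exponent has negative imaginary part there. Integrating it along segments (the Noshiro--Warschawski argument) shows that the exponent, hence $\Lambda$, is injective on $\mathbb{H}$. The lower half-plane is symmetric. Finally, $\Lambda$ is positive and increasing on $(b_0,\infty)$, and negative and increasing on $(-\infty,a_0)$. So $\Lambda$ is injective on $\Omega$ and $\Lambda^{-1}(\mathbb{H})=\mathbb{H}$. The same holds for $\tilde\Lambda$ on $\tilde\Omega$.

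\emph{Step 3: their images are equal.} For $w=y+it$ with $y\in J$, let $\Psi(w)=\psi(y)+it\psi'(y)$. If $w\in\Omega$ and $s\in[a_0,b_0]$, then
$$\frac{\Psi(w)-\psi(s)}{w-s}=D(y,s)+it\,\frac{\psi'(y)-D(y,s)}{w-s}=D(y,s)+O(|t|),$$
uniformly for $y$ in a compact subset of $J$, because $\psi'(y)-D(y,s)=O(|y-s|)$. The points $w$ and $\Psi(w)$ lie on the same side of the real axis, so the principal logarithm of this ratio is the difference of the principal logarithms. By \eqref{pot},
\begin{equation}\label{close}
\tilde\Lambda(\Psi(w))=\Lambda(w)(1+O(|t|)).
\end{equation}
Let $\gamma_{\epsilon}$ be the positively oriented boundary of $[a_0-\epsilon,b_0+\epsilon]\times[-\epsilon,\epsilon]$, and let $z_0=\Lambda(w_0)$ for some $w_0\in\Omega$. Since $\Lambda$ is open and injective, $|\Lambda-z_0|$ is bounded below on $\gamma_{\epsilon}$ by a positive constant, uniformly for small $\epsilon$. By \eqref{close}, $\Lambda\circ\gamma_{\epsilon}$ and $\tilde\Lambda\circ\Psi\circ\gamma_{\epsilon}$ have the same winding number about $z_0$ when $\epsilon$ is small.

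The images of a large circle by $\Lambda$ and by $\tilde\Lambda$ wind once about $z_0$. The function $\Lambda-z_0$ has exactly one zero between $\gamma_{\epsilon}$ and this circle, so the common winding number is 0 by the argument principle. The curve $\Psi\circ\gamma_{\epsilon}$ is homotopic to the circle in $\tilde\Omega$. If $z_0$ were not in $\tilde\Lambda(\tilde\Omega)$, the winding number would therefore be 1. Thus $\Lambda(\Omega)\subseteq\tilde\Lambda(\tilde\Omega)$. The identity \eqref{pot} also holds for $\psi^{-1}$ and the image of $\nu$, which gives the reverse inclusion.

\emph{Step 4: conclusion.} The function $\tilde\Lambda^{-1}\circ\Lambda$ is holomorphic on $\Omega$, restricts to a conformal automorphism of $\mathbb{H}$, and tends to infinity at infinity. Hence it is affine. By \eqref{close} with $t=0$, it equals $\psi$ on $(b_0,b)$. By (F2), $\psi$ is affine on $J$.
\end{proof}

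\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem \ref{rigid}.]
After an affine change of the regressor, which only changes $c$ and $B$, we can take $I=(-1,1)$. Since $\beta$ is bounded, the set $\{s+tx:(s,t)\in\Su_{\mt{\Gamma}}\}$ is closed, so it equals $\Su_{Z_x}$. Hence $O$ is the union over $(s,t)\in\Su_{\mt{\Gamma}}$ of the intervals $(s-|t|,s+|t|)$, and it is open.

The set $\bigcup_{x\in I}\Su_{f(Z_x)}$ consists of $f(O)$ and possibly of endpoints of $f(\R)$, so its interior is $f(O)$. The same holds for the second structure. Therefore $f(O)=\tilde f(\tilde O)$, $O\subseteq J_0$, and $\psi$ is a homeomorphism from $O$ onto $\tilde O$.

Let $J$ be a component of $O$. Almost surely, $\{Z_x:x\in I\}$ is a connected subset of $O$. So the event $\{Z_x\in J\}$ does not depend on $x\in I$, and it has positive probability. The same is true of $\{\tilde Z_x\in\psi(J)\}$. Condition each structure on its event. We still have $\psi(Z_x)\eqd\tilde Z_x$ for $x\in I$. The support of $Z_x$ becomes $\Su_{Z_x}\cap J$, which is closed because the endpoints of $J$ are not in $O$. The union of these supports is $J$.

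By Lemma \ref{l:reg}, $\psi\in C^L(J)$ and $\psi'>0$. If $b_0$ is finite, then $b_0\in\Su_{\alpha}\subset J$, so $b_0<b$. If it is infinite, Lemma \ref{l:room} applies. The same holds for $a_0$. Thus Lemma \ref{l:cont} gives $(\mathrm{E}_x)$ for all $x\in\R$, and Lemma \ref{l:inf} shows that $\psi$ is affine on $J$.
\end{proof}

The three parts of Theorem \ref{main} end in the same way. Suppose that
\begin{equation}\label{last}
\tilde Z_{\mt{x}}\eqd\lambda_0+\lambda_1Z_{\mt{x}}\quad\text{for all $\mt{x}$ in a nonempty open set.}
\end{equation}
Under each restriction the slopes have all exponential moments. So, for each $t\in\R$, the characteristic functions at $t$ of the two sides are entire in $\mt{x}$, and they agree on $\R^p$. The characteristic functions of $(\tilde\alpha,\tilde{\mt{\beta}})$ and $(\lambda_0+\lambda_1\alpha,\lambda_1\mt{\beta})$ then agree on the dense set $\{(t,t\mt{x})\}$, and the laws are equal. It is thus enough to prove \eqref{last}.

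\begin{proof}[\bf Proof of Theorem \ref{main} under $\mathcal{R}_1$.]
After translating the regressors and rescaling the first one, $S=\{x\mt{e}_1:|x|<1\}$. Apply Theorem \ref{rigid} to $(\alpha,\mt{\beta}_1)$ and $(\tilde\alpha,\tilde{\mt{\beta}}_1)$. As seen in its proof, $f(O)$ is the interior of the interval in $\mathcal{R}_1$ (i). So $O$ is connected and $\psi(y)=\lambda_0+\lambda_1y$ on $O$. Almost surely, $O$ contains $(\alpha-c,\alpha+c)$. Since $\mt{\beta}$ is bounded, $Z_{\mt{x}}\in O$ a.s. for all $\mt{x}$ near $\mt{0}$. These $\mt{x}$ belong to $\Su_{\mt{X}}$, so \eqref{equiv} yields \eqref{last}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} under $\mathcal{R}_2$.]
After translating the regressors, 0 is an accumulation point of each $V_k$, so $\mt{0}\in\Su_{\mt{X}}$. By \eqref{equiv} and compactness, $f(\Su_{\alpha})=\tilde f(\Su_{\tilde\alpha})$, so $\Su_{\alpha}$ is a compact subset of $J_0$. By (F1), $\psi\in C^M(J_0)$ and $\psi'>0$.

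For $\mt{x}$ in a small open cube $Q$ around $\mt{0}$, $Z_{\mt{x}}$ stays in a fixed compact subset of $J_0$. For each $m\in\N$, the function
$$\mt{x}\mapsto\E[\psi(Z_{\mt{x}})^m]-\E[\tilde Z_{\mt{x}}^m]$$
belongs to $C^M(Q)$ and is zero on $Q\cap\prod_kV_k$. By (F3), it is zero on $Q$. The variables are bounded, so $\psi(Z_{\mt{x}})\eqd\tilde Z_{\mt{x}}$ for all $\mt{x}\in Q$.

Take $j$ such that $\PP(\mt{\beta}_j\ne0)>0$. Lemmas \ref{l:cont} and \ref{l:conf}, applied to $(\alpha,\mt{\beta}_j)$ and $(\tilde\alpha,\tilde{\mt{\beta}}_j)$ with $J=J_0$, show that $\psi$ is affine. This gives \eqref{last} on $Q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} under $\mathcal{R}_3$.]
The indices have support $\R$, so $f(\R)=\tilde f(\R)$ and $J_0=\R$. Fix $t\in\R$ and let
$$G(w)=\frac{1}{\sigma\sqrt{2\pi}}\int_{\R}e^{it\psi(y)}e^{-(y-w)^2/(2\sigma^2)}dy.$$
This function is entire and $|G(w)|\le\exp((\mathrm{Im}\,w)^2/(2\sigma^2))$. For real $\mt{x}$, we have $\E[e^{it\psi(Z_{\mt{x}})}]=\E[G(\alpha_0+\mt{\beta}^{\top}\mt{x})]$. By $\mathcal{R}_3$ (iii), the right-hand side is holomorphic on $\{\mt{x}\in\C^p:|\mathrm{Im}\,\mt{x}|_2^2<2r\sigma^2\}$, while $\mt{x}\mapsto\E[e^{it\tilde Z_{\mt{x}}}]$ is entire. The two functions agree on $\prod_kV_k$, hence on $\R^p$ by (F3).

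So $\psi(Z_{\mt{x}})\eqd\tilde Z_{\mt{x}}$ for all $\mt{x}\in\R^p$. Lemma \ref{l:inf}, applied along the first axis, shows that $\psi$ is affine. This gives \eqref{last}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{counter}.]
(a) For $|x|\le1$, $\tilde Z_x$ has density $1/8+g/4=\tilde f'/8$ on $[x-3,x+3]$, and zero elsewhere. So $\tilde f(\tilde Z_x)$ is uniform on $[\tilde f(x-3),\tilde f(x+3)]=[x-4,x+4]$, like $f(Z_x)$. Only the second slope has an atom at zero.

(b) We use a classical invariance of the Cauchy law (see \cite{PW}). For $|x|\le1$, $Z_x=\rho_x(\xi)+\sigma N$, where
$$\rho_x(w)=\frac{1+x}{2}\,w-\frac{1-x}{2w}.$$
The function $\rho_x$ maps the upper half-plane into itself and fixes $i$. For $t>0$, Poisson's formula for the bounded holomorphic function $e^{it\rho_x}$ gives $\E[e^{it\rho_x(\xi)}]=e^{it\rho_x(i)}=e^{-t}$. Hence $Z_x\eqd\xi+\sigma N$, and $f(Z_x)$ is uniform on $(0,1)$ for both values of $\sigma$. The two slopes have the same law, which forces $\lambda_1=1$. The intercepts have characteristic functions $e^{-|t|-\sigma^2t^2/2}$, so they do not differ by a translation.

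(c) For $x\in\mathbb{Z}$, $f(\alpha+x)=f(\alpha)+x$. Again $\lambda_1=1$, but $\tilde\alpha$ is not uniform.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{iff}.]
Sufficiency is Theorem \ref{main}. If $M$ is not quasi-analytic, rescale the regressor so that $\Su_X\subseteq[-1,1]$ and use Proposition \ref{counter} (a) with the density given by (F2).

If $\Su_X=\{x_1,\dots,x_m\}$, we argue as in the proof of Theorem 1 in \cite{GG}. Take $f=\tilde f=\mathrm{id}$ and a nonzero smooth function $\phi$ with compact support in $(0,1)^2$. Adding a small multiple of $\prod_{j=1}^m(\partial_2-x_j\partial_1)\phi$ to the uniform density on $(0,1)^2$ changes $\PP_{\mt{\Gamma}}$ but none of the laws of the $Z_{x_j}$. Since the links are equal, Definition \ref{def} would require $\lambda_0=0$ and $\lambda_1=1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{corpanel}.]
Theorem 3 in \cite{GG} states that the law of $(\delta+\eta_1,\delta+\eta_2)$ determines the laws of the independent variables $\delta$, $\eta_1$, and $\eta_2$ under $\mathcal{R}_P$ (ii). Applying it with $\delta=f(Z_{\mt{x}})$, for $\mt{x}$ as in $\mathcal{R}_P$ (i), identifies the laws of $\eta_1$ and $\eta_2$.

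The characteristic function of $\eta_1$ does not vanish on a neighborhood of any $t_0$. Otherwise, $(1+\cos(t_0u))d\PP_{\eta_1}(u)$ and $(1+\sin(t_0u))d\PP_{\eta_1}(u)$ would have the same moments as $\PP_{\eta_1}$. Determinacy would give $\cos(t_0\eta_1)=\sin(t_0\eta_1)=0$ a.s., which is impossible. So we can divide by this characteristic function on a dense set. By continuity, we recover the law of $f(Z_{\mt{x}})$ for all $\mt{x}\in\Su_{\mt{X}_1}$, and Theorem \ref{main} applies.
\end{proof}

\end{document}
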